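# When a Sparse Multicategory SVM Needs Noise Variables: Lower Bounds for the supSCAD Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The supSCAD penalty gives multinomial logistic regression the oracle property, and it has also been proposed for the multicategory support vector machine (MSVM). We show that this extension can make accurate classification incompatible with sparsity. Our example has a fixed number $K\ge4$ of equally likely Gaussian classes with means equally spaced on a circle. Two predictors are relevant, the noise variables are at most polynomially many, and the tuning parameter tends to zero. The Bayes rule is linear and is induced by a minimizer of the population hinge risk. Nevertheless, a local minimizer that selects $o(\sqrt n/\log n)$ noise variables is inconsistent for classification. For global minimizers tuned over a nonrandom grid of size $n^{o(1)}$, selecting $m$ noise variables forces an excess misclassification rate of at least $n^{-o(1)}\min\{1,\,n/m^2+m/n\}$. For every $\alpha\in(1/2,1)$, this bound is attained up to a factor $n^{o(1)}$ with $m\sim n^\alpha$ and a suitable dimension and tuning parameter. The best rate for these global minimizers is therefore $n^{-1/3+o(1)}$, and it requires selecting $n^{2/3+o(1)}$ variables that are independent of the class label.

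**Keywords** *excess risk; false selection; oracle property; SCAD; supnorm; SVM*

## 1 Introduction

Many multiclass problems come with far more predictors than are needed to separate the classes. Sparse classifiers try to discard the irrelevant ones, in the expectation that a smaller model will be easier to read and will predict better. The usual form of this expectation is the oracle property (Fan and Li, 2001): the estimator behaves as though the relevant predictors had been known in advance.

Li and Zhang (2021) introduced the supSCAD penalty, which applies the SCAD function to the largest absolute coefficient of each predictor. They established the oracle property for multinomial logistic regression when the dimension $d$ satisfies $d^4/n\to0$ and the tuning parameter vanishes at a suitable rate. They also combined the penalty with the MSVM of Lee et al. (2004), and studied that procedure numerically. We ask how much of their theory can carry over to it.

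For two classes the answer is favorable. SCAD-penalized SVMs have oracle properties under regularity conditions that include a nonsingular Hessian of the hinge risk (Park et al., 2012; Zhang et al., 2016). For several classes, Wang and Shen (2007) gave upper bounds for an $L_1$-penalized MSVM, and Zhang et al. (2008) proposed the convex supnorm MSVM. The closest negative results are due to Doğan et al. (2016), who demonstrated that Fisher consistent MSVMs can find wrong boundaries in low-dimensional feature spaces. Long and Servedio (2013) also showed that consistency over all functions need not survive restriction to linear ones. These works do not quantify the effect of irrelevant predictors.

Two other lines of work are related. Added noise features can act as a regularizer, as shown for minimum-norm least squares by Kobak et al. (2020) and for bagging by Mentch and Zhou (2022). Shamir (2022) obtained a related result for binary maximum-margin classifiers. It is also known that prediction and selection can call for different tuning (Yang, 2005; Leng et al., 2006). The conflict found here is more severe, since correct selection rules out even consistent classification, at one fixed distribution with strong signals.

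In this paper, we take the design of Example 3 of Li and Zhang (2021), normalize the variances, and replace its three classes by $K\ge4$. For vanishing tuning parameters, we determine the exponents of the tradeoff between false selections and the excess risk of the global minimizer. For all local minimizers, we locate the transition to consistency at about $\sqrt n$ noise variables. We know of no earlier lower bound of either kind.

Section 2 describes the example and states the results. Section 3 explains the mechanism, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The Example and the supSCAD MSVM

Fix $K\ge4$ and $\mu>0$, and let $u_k\in\mathbb R^2$ be the unit vector at angle $(2k-1)\pi/K$. The label $y$ is uniform on $\{1,\dots,K\}$. The input is $x=(z,\xi)\in\mathbb R^2\times\mathbb R^p$, where
$$z\mid y=k\sim N(\mu u_k,I_2),\qquad \xi\sim N(0,I_p)\ \text{ independent of }(z,y).\tag{1}$$
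We observe $n$ independent copies of $(x,y)$. The dimension $d=p+2$ may grow, and **we assume throughout that $\log d=O(\log n)$**. The Bayes rule is $\arg\max_k u_k^Tz$.

Let $\beta$ be a $K\times(d+1)$ matrix whose columns $\beta_{(0)},\dots,\beta_{(d)}$ each sum to zero, and put $f_k(x)=\beta_{k0}+\sum_j\beta_{kj}x_j$. The supSCAD MSVM minimizes
$$F_\lambda=L_n+\sum_{j=1}^dJ_\lambda(\|\beta_{(j)}\|_\infty),\qquad L_n=\frac1n\sum_{i=1}^n\sum_{k\ne y_i}[1+f_k(x_i)]_+ .\tag{2}$$
Here $J_\lambda$ is the SCAD function with a fixed parameter $a>2$. It equals $\lambda t$ on $[0,\lambda]$, is increasing and strictly concave on $[\lambda,a\lambda]$, and equals $(a+1)\lambda^2/2$ beyond $a\lambda$. It is concave and continuously differentiable on $[0,\infty)$.

Let $m(\beta)$ be the number of noise variables with a nonzero column. Let $\mathcal E(\beta)$ be the misclassification rate of $\arg\max_kf_k$ minus the Bayes rate. Ties may be broken in any way.

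The multinomial logit model is correctly specified under (1), and its oracle estimator has $m=0$ and $\mathcal E=O_p(1/n)$. This is the benchmark for the results below.

### 2.2 Lower Bounds & Their Attainment

Theorem 1 is the main result. We read $n/m^2$ as $\infty$ when $m=0$.

**Theorem 1 (Sparsity–risk tradeoff).** *Assume (1). Let $\Lambda_n$ be a nonrandom set of $n^{o(1)}$ positive numbers with $\max\Lambda_n\to0$, and fix $\varepsilon>0$. With probability tending to 1, for every $\lambda\in\Lambda_n$, every global minimizer $\hat\beta$ of (2) satisfies*
$$\mathcal E(\hat\beta)\ \ge\ n^{-\varepsilon}\min\Big\{1,\ \frac n{m^2}+\frac mn\Big\},\qquad m=m(\hat\beta).\tag{3}$$
*In particular, $\mathcal E(\hat\beta)\ge n^{-1/3-\varepsilon}$.*

The bound is simultaneous over $\Lambda_n$, so it covers cross validation and any other choice from the grid.

**Theorem 2 (Attainment).** *Assume (1), with $\sqrt n\le p\le n^{1-\varepsilon}$ for some $\varepsilon>0$, and let $0\le\lambda_n\le n^{-1/2}$. Uniformly over the local minimizers of (2),*
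$$\mathcal E(\hat\beta)=O_p\Big(\frac n{p^2}+\frac{p\log^4n}{n}+\sqrt n\,\lambda_n\Big).$$
*If also $p/\sqrt n\to\infty$ and $\sqrt n\lambda_n\to0$, then $m(\hat\beta)/p\to1$ in probability.*

Taking $p=\lfloor n^\alpha\rfloor$ and $\lambda_n=n^{-5/6}$ shows that the exponent in (3) is exact for each $\alpha\in(1/2,1)$. The optimal rate $n^{-1/3+o(1)}$ occurs at $\alpha=2/3$.

Oracle theorems often assert only the existence of a good local minimizer. The next result excludes a sparse one.

**Theorem 3 (Local minimizers).** *Assume (1). Let $\bar\lambda_n\to0$, and let $1\le M_n\le d$ be integers with $M_n\log(ed/M_n)=o(\sqrt n)$. There is $c>0$ such that, with probability tending to 1, for every $\lambda\in[0,\bar\lambda_n]$, every local minimizer of (2) with $m(\hat\beta)\le M_n$ has $\mathcal E(\hat\beta)\ge c$. Uniformly over these minimizers, the misclassification rate is at least $1-3/K-o_p(1)$.*

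With $M_n=d$, every local minimizer is inconsistent when $p=o(\sqrt n)$. This includes the whole regime $d^4/n\to0$, as well as the unpenalized MSVM on the two true predictors. By Theorem 2, appending $p$ noise variables with $\sqrt n\ll p\le n^{1-\varepsilon}$ makes the unpenalized MSVM consistent.

## 3 The Role of the Noise Variables

Write $g_k=1+f_k$, and call $g=(g_1,\dots,g_K)$ *feasible* if $\sum_kg_k\equiv K$. We regard $L_n$, $F_\lambda$, $m$ and $\mathcal E$ as functions of $g$. For $t\in\mathbb R^K$, write $tg=(t_1g_1,\dots,t_Kg_K)$.

**Lemma 1 (Population minimizers).** *There is $w>0$, depending only on $K$ and $\mu$, such that with $\gamma_k=1+wu_k^Tz$ the feasible minimizers of $EL_n$ form the set*
$$\mathcal M=\{t\gamma:t\in T\},\qquad T=\Big\{t\ge0:\ \sum_kt_k=K,\ \sum_kt_ku_k=0\Big\}.$$

The polytope $T$ has dimension $K-3$, so it is a single point in the three-class example of Li and Zhang (2021). Its center $t=\mathbf 1$ gives the Bayes rule. For small $\lambda$ the penalty is constant on $\mathcal M$ near the center, so it does not hold the estimator there.

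The following heuristic explains the rates. On $\mathcal M$, the empirical risk is linear in $t$ with a random slope of order $n^{-1/2}$, which pushes the estimator to a vertex. Fitting one noise variable lowers the empirical risk by an amount of order $1/n$. The mean of this gain is a concave quadratic in $t$, largest at $\mathbf 1$. Thus $m$ noise variables act as a ridge penalty of strength $m/n$ on $t-\mathbf 1$. They leave a squared error of order $n/m^2$ in $t$, and their own coefficients contribute $m/n$.

Theorem 1 must handle adaptively selected variables, so its proof takes a different route. We relabel a small number of observations, which barely changes the law of the sample, and show that a sparse minimizer must move. The use of such couplings to bound fluctuations from below follows Chatterjee (2019).

## 4 Discussion

The flat part of the SCAD function removes shrinkage bias from large coefficients. In model (1), it also leaves the MSVM unregularized along $K-3$ directions, and falsely selected variables have to supply the missing regularization. Hence no general theorem with vanishing tuning parameters can give the supSCAD MSVM both selection consistency and Bayes consistency over a class of models containing (1).

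The results concern an exactly symmetric model with fixed $K$. They do not cover tuning parameters bounded away from zero, under which the relevant coefficients may be shrunk. The $n^{-1/3}$ bound is proved for global minimizers, and for other local minimizers our lower bound is Theorem 3. We have not determined the logarithmic factors, and we make no claim about the proximal MSVM.

## Appendix

### Notation and Standard Tools

Constants $c,C>0$ may change from line to line. They depend only on $K,\mu,a,\varepsilon$ and the bound on $\log d/\log n$, and $n$ is taken large. Put $\ell=\log n$ and $\vartheta_m=(m+1)\ell/n$. We write $X\preceq Y$ for $X\le C\ell^CY$.

An affine function is identified with its coefficient vector, and $\|\cdot\|$ is the Euclidean norm of the coefficients. The symbol $|g_k|$ denotes the absolute value of the function. We write $P_n$ for the empirical measure and $\|g\|_n^2=\sum_kP_ng_k^2$. The noise block of $g$ is $\theta$, with rows $\theta_k$ and columns $\theta_{(j)}$. The $n\times p$ noise matrix is $\Xi$, with columns $\xi_{(j)}$.

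Besides elementary probability inequalities and Gaussian concentration for Lipschitz functions, we use the following results.

1. An $r\times s$ standard Gaussian matrix has operator norm at most $\sqrt r+\sqrt s+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).
2. For a class of sets with shatter coefficient $\mathbb S$, with probability at least $1-2\delta$, all its members satisfy $|P_nB-PB|\le2\{\max(P_nB,PB)\log(4\mathbb S(2n)/\delta)/n\}^{1/2}$ (Boucheron et al., 2005, Theorem 5.1).
3. The distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints (Hoffman, 1952).
4. Let $f$ be a function of independent variables. Suppose each $v$ has weights $b_i(v)\ge0$ with $\sum_i b_i(v)^2\le b^2$ and $f(v')\le f(v)+\sum_{i:v_i\ne v_i'}b_i(v)$ for all $v'$. Then $P(|f-\operatorname{med}f|>s)\le4e^{-s^2/(4b^2)}$. This is the standard consequence of the convex distance inequality of Talagrand (1995).

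### Proof of Lemma 1

The convex function $w\mapsto E[I(y\ne1)(1+wu_1^Tz)_+]$ is coercive and has derivative $-\mu/K$ at zero. Let $w>0$ minimize it, and put $A_k=I(y\ne k,\gamma_k>0)$. Then
$$E[A_k(1,z,\xi)]=(v,0,0),$$
with $v$ independent of $k$ by rotational symmetry. Indeed, the component along $u_k$ vanishes by the choice of $w$, the orthogonal component by reflection symmetry, and the noise components by independence.

Let $S$ have rows $S_k=P_n[A_k(1,z,\xi)]-(v,0,0)$. Almost surely, every feasible $g$ satisfies
$$L_n(g)=Kv+\langle S,g\rangle+R_n(g),\qquad R_n(g)=\sum_kP_n\big[I(y\ne k,\ g_k\gamma_k<0)\,|g_k|\big].\tag{4}$$
We have $ES=0$. Also $ER_n(g)=0$ exactly when $g_k\gamma_k\ge0$ everywhere for all $k$, that is, when $g_k=t_k\gamma_k$ with $t_k\ge0$. Feasibility then means $t\in T$. ∎

The function $R_n$ is convex and nonnegative, and it vanishes on $\mathcal M$. Let $A$ be the $n\times K$ matrix of sample values of the $A_k$, and put $\Sigma_n=A^TA/n$. Given all $(z_i,y_i)$, the noise columns $S_{(j)}=A^T\xi_{(j)}/n$ are independent $N(0,\Sigma_n/n)$. The matrix $\Sigma=E\Sigma_n$ is positive definite. To see this, note that for $z$ near zero we have $A_k=I(y\ne k)$, and these $K$ possible vectors span $\mathbb R^K$.

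### Auxiliary Lemmas

**Lemma 2 (Gaussian estimates).** *There is $c_0>0$ such that, for affine functions $b,b'$ within distance $c_0$ of $\gamma_k$ and $\nu=\operatorname{dist}(b',\mathbb Rb)$:*

*(a) $P(bb'\le0)\le C\|b-b'\|$;*

*(b) $P\{y\ne k,\ bb'<0,\ \min(|b|,|b'|)>c\nu\}\ge c\nu$.*

*Moreover, every feasible $g$ satisfies*
$$\mathcal E(g)\le C\|g-\gamma\|^2,\qquad \sum_k(g_{k0}-1)^2+\|\theta\|^2\le C\,\mathcal E(g)\|\beta\|^2.\tag{5}$$

*Proof.* Condition on $y$ and write $b'(x)=\kappa b(x)+Z$, where $Z$ is Gaussian, possibly constant, and independent of $b(x)$. For small $c_0$ we have $\kappa\in[1/2,2]$. The quantity $s=(EZ^2)^{1/2}$ satisfies $c\nu\le s\le C\|b-b'\|$. The density of $b(x)$ is bounded above, and is bounded below on bounded sets.

The event $bb'\le0$ implies $|b|\le2|Z|$, which gives (a). The Paley–Zygmund and Markov inequalities give $P(s/2\le|Z|\le4s)\ge1/8$. Given such a $Z$, the value $\kappa b(x)$ lies between $-Z/3$ and $-2Z/3$ with probability at least $cs$. This gives (b).

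Suppose the Bayes label is $k$ and $g$ predicts $l$. The conditional regret is at most $CU$, where $U=\gamma_k-\gamma_l$, and $0\le U\le(g_l-\gamma_l)-(g_k-\gamma_k)$. Regress the right side on $U$ given $y$. When $\|g-\gamma\|$ is small, we obtain $|U|\le2|Z|$ for an independent residual with $EZ^2\le C\|g-\gamma\|^2$. Integration gives the first bound in (5). When $\|g-\gamma\|$ is not small, that bound is trivial.

For the second bound, use coordinates $s'$ along and $s$ across the ray separating Bayes sectors $k$ and $k+1$, with $s>0$ in sector $k$. Consider the rectangle $1\le s'\le2$, $|s|\le s_0$, with $s_0$ small. There the density of $z$ is bounded below, and any non-Bayes prediction has regret at least $c|s|$. Write
$$f_k-f_{k+1}=b_1s+Z,\qquad Z=b_0+b_2s'+(\theta_k-\theta_{k+1})^T\xi,$$
and put $\nu_k^2=b_0^2+\|\theta_k-\theta_{k+1}\|^2$. For $s'$ uniform on $[1,2]$, Paley–Zygmund gives $P(|Z|\ge c\nu_k)\ge c$. On this event, every $s$ with sign opposite to $Z$ and $|b_1s|<c\nu_k$ yields a non-Bayes prediction. Hence, if $\nu_k>0$,
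$$\mathcal E(g)\ge c\min(1,\nu_k^2/b_1^2)\ge c\nu_k^2/\|\beta\|^2.$$
Sum over $k$ and use the sum-to-zero constraints. ∎

**Lemma 3 (Design).** *There is an event $\Omega_n$, with probability tending to 1, on which the following hold for all $m$.*

*(D1) For every affine $b$ using at most $m$ noise variables and every index set $I$,*
$$\sum_{i\in I}b(x_i)^2\le C\ell(|I|+m)\|b\|^2,\qquad \sum_{i\in I}|b(x_i)|\le C\sqrt\ell\,(|I|+m)\|b\|.$$

*(D2) Let $B$ be a Boolean combination of label events and at most four halfspaces, each using at most $m$ noise variables. Then $|P_nB-PB|\le C\sqrt{\vartheta_mPB}+C\vartheta_m$.*

*(D3) Every entry of $S$ is at most $C\sqrt{\ell/n}$ in absolute value, and the eigenvalues of $\Sigma_n$ lie in $[c,K]$.*

*Proof.* With probability tending to 1, $\max_i\|z_i\|^2\le C\ell$. Apply the Gaussian matrix bound to all submatrices of $\Xi$. There are at most $n^{|I|}d^m$ of each shape, so a union bound gives the first part of (D1). Cauchy–Schwarz gives the second. The class in (D2) has $\log\mathbb S(2n)\le C(m+1)\ell$, so the relative deviation bound applies, with a union bound over $m$. Finally, (D3) follows from sub-Gaussian tails and the law of large numbers. ∎

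**Lemma 4 (Curvature).** *On $\Omega_n$, the following hold for functions using at most $m$ noise variables.*

*(a) For $b,b',\nu$ as in Lemma 2,*
$$P_n\big[I(y\ne k)\{b_++b'_+-(b+b')_+\}\big]\ge c\nu^2-C\vartheta_m^2.$$

*(b) If $g$ is feasible, $D=\operatorname{dist}(g,\mathcal M)$ and $C\vartheta_m\le\min(D,1)$, then $R_n(g)\ge c\min(D,D^2)$.*

*Proof.* The expression in braces equals $\min(|b|,|b'|)I(bb'<0)$. Thus (a) follows from Lemma 2(b) and (D2).

For (b), first let $D\le1$, so that $\|g\|\le C$. Let $\nu_k$ be the distance from $g_k$ to the ray $[0,\infty)\gamma_k$. We claim that
$$P(y\ne k,\ g_k\gamma_k<0,\ |g_k|>c\nu_k)\ge c\nu_k.$$
Fix a small $c_1>0$. If $\operatorname{dist}(g_k,\mathbb R\gamma_k)\ge c_1\nu_k$, apply Lemma 2(b) to $\gamma_k$ and $\gamma_k+sg_k$, with $s>0$ a small constant. Otherwise $\nu_k=\|g_k\|$, and $g_k/\nu_k$ is within $2c_1$ of $-\gamma_k/\|\gamma_k\|$. The probability is then bounded below by a constant. This proves the claim.

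Hoffman's bound gives $\max_k\nu_k\ge cD$. Applying (D2) for a maximizing $k$ gives $R_n(g)\ge cD^2$. If $D>1$, apply this at distance one along the segment from the nearest point of $\mathcal M$ to $g$, and use convexity. ∎

For $b\in\mathbb R^K$, define the seminorm $\|b\|_*=\max\{b^Tq:\mathbf 1^Tq=0,\ \|q\|_\infty\le1\}$.

**Lemma 5 (Optimality).** *Let $\hat g$ be a local minimizer, and put $\eta_j=\|\hat g_{(j)}\|_\infty$ and $\omega_j=J_\lambda'(\eta_j)\in[0,\lambda]$.*

*(a) The point $\hat g$ minimizes $L_n(g)+\sum_j\omega_j\|g_{(j)}\|_\infty$ over all feasible $g$.*

*(b) There is $\hat A\in[0,1]^{n\times K}$ such that $\hat A_{ik}=I(y_i\ne k,\hat g_k(x_i)>0)$ whenever $\hat g_k(x_i)\ne0$, and $\|\hat A^T\xi_{(j)}/n\|_*=\lambda$ for every noise variable with $0<\eta_j\le\lambda$.*

*(c) Almost surely, for all $\lambda>0$, every global minimizer has $m\le3Kn$.*

*Proof.* Up to a constant, the convex function in (a) is the local linear approximation of Zou and Li (2008). It majorizes $F_\lambda$ and touches it at $\hat g$. Hence $\hat g$ minimizes it locally, and so globally. Its optimality condition says that $\hat A^T\xi_{(j)}/n+\omega_j\zeta_j$ is a multiple of $\mathbf 1$, where $\zeta_j$ is a subgradient of the supnorm at $\hat\theta_{(j)}$. If $\eta_j>0$, then $\|\zeta_j\|_*=1$. This proves (b).

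For (c), divide the selected noise variables according to whether $\eta_j$ lies in $(0,\lambda]$, $(\lambda,a\lambda)$ or $[a\lambda,\infty)$. Suppose one of the last two groups has more than $Kn$ members. Then there is a nontrivial relation $\sum_j c_j\xi_{(j)}\hat\theta_{(j)}^T=0$ within that group. Multiplying its columns by $1+sc_j$ preserves feasibility and the fitted values. In the middle group, a small $s$ of a suitable sign lowers the penalty by strict concavity. In the last group, an $s$ that annihilates a column lowers it. Both contradict optimality.

In the first group, (b) gives $\xi_{(j)}^T\hat Aq_j=n\lambda$ for some vertices $q_j$ of the polytope defining $\|\cdot\|_*$. If this group has more than $Kn$ members, a minimal dependent subfamily gives
$$\xi_{(j)}q_j^T=\sum_{l\ne j}c_l\,\xi_{(l)}q_l^T$$
with unique coefficients. Pairing with $\hat A$ gives $\sum_l c_l=1$. Given the other columns and the direction of $\xi_{(j)}$, this can hold for at most one length of $\xi_{(j)}$. There are finitely many choices of indices and vertices, so the event is null. ∎

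### Proof of Theorem 1

We may assume $\varepsilon\le1/2$. Lemmas 6 and 7 yield the term $m/n$, and Lemma 8 yields the term $n/m^2$.

Let $N_+$ be the number of noise variables with
$$\|S_{(j)}\|_*>(1+1/\ell)\max(\lambda,n^{-1/2}).$$
If $\lambda\ge n^{-1/2}$, let $\mathcal N_0$ be the set of noise variables with $\|S_{(j)}\|_*>(1-1/\ell)\lambda$. Otherwise let $\mathcal N_0$ contain all noise variables.

**Lemma 6 (Score counts).** *With probability tending to 1, $|\mathcal N_0|\le C(N_++\ell)$ for all $\lambda\in\Lambda_n$.*

*Proof.* Condition on all $(z_i,y_i)$, with $\Sigma_n$ as in (D3). The counts $|\mathcal N_0|$ and $N_+$ are binomial, with success probabilities $\pi_0$ and $\pi_+$, say. If $\lambda<n^{-1/2}$, then $\pi_+\ge c$. Otherwise the two defining regions differ by a dilation of ratio $1+O(1/\ell)$. Such a dilation changes the $N(0,\Sigma_n)$ density by a bounded factor on a ball of radius $C\sqrt\ell$. The complement of that ball has probability at most $1/d$.

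In both cases $\pi_0\le C\pi_++1/d$. By Bernstein's inequality, $|\mathcal N_0|\le2p\pi_0+C\ell$ and $p\pi_+\le2N_++C\ell$ with probability at least $1-1/n$. Take a union bound over $\Lambda_n$. ∎

**Lemma 7 (Accurate minimizers are sparse).** *On the events of Lemmas 3, 5(c) and 6, let $\hat g$ be a global minimizer for some $\lambda\in\Lambda_n$. If $\mathcal E(\hat g)\le\delta^2$ with $n^{-1/4}\le\delta\le n^{-\varepsilon/2}$, then*
$$\|\hat g-\gamma\|\preceq\sqrt\delta,\qquad L_n(\hat g)\le L_n(\gamma),\qquad m(\hat g)\preceq n\delta^2.$$

*Proof. Step 1: localization.* Let $g^0$ be $\hat g$ with its noise block set to zero, and let $D^0=\operatorname{dist}(g^0,\mathcal M)$. By (5), $\|\hat\theta\|\le C\delta\|\hat\beta\|$, and therefore $\|\hat\beta\|\le C(1+D^0)$. By (D1) and $m\le3Kn$,
$$|L_n(g^0)-L_n(\hat g)|\le C\sqrt\ell\,\delta(1+D^0).$$
Combining this with $F_\lambda(\hat g)\le F_\lambda(\gamma)$, (4) and (D3) gives
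$$R_n(g^0)\le C\lambda^2+C\sqrt\ell\,\delta(1+D^0).$$
Lemma 4(b) gives $D^0=o(1)$, so $\hat\beta$ is bounded. The intercepts of $t\gamma$ are $t$. Hence (5) gives $\|\hat\theta\|\le C\delta$ and $\|\hat g-\gamma\|\le C(\delta+D^0)$.

The two relevant columns of both $\hat g$ and $\gamma$ now lie in the flat part of the penalty. Their penalties cancel, so $L_n(\hat g)\le L_n(\gamma)$. Repeating the argument without the term $C\lambda^2$ gives $\|\hat g-\gamma\|\preceq\sqrt\delta$. With $D=\operatorname{dist}(\hat g,\mathcal M)$, comparison of intercepts also gives
$$\|\hat g-\gamma\|\le C\{\mathcal E(\hat g)^{1/2}+D\}.\tag{6}$$

*Step 2: variables with large scores or coefficients.* Let $\mathcal N$ consist of $\mathcal N_0$ and the noise variables with $\eta_j>\lambda$. Let $m_1$ be the number of selected members of $\mathcal N$, and put $N'=\min(N_+,\lfloor n/\ell^8\rfloor)$. When $\lambda\ge n^{-1/2}$, at most $Cn\delta^2$ noise variables have $\eta_j>\lambda$. Thus, for every $\lambda$,
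$$m_1\le\min\{3Kn,\ C(N_++\ell+n\delta^2)\}\preceq N'+n\delta^2.$$
Outside $\mathcal N$ we have $S_{(j)}^T\hat\theta_{(j)}+J_\lambda(\eta_j)\ge0$. Therefore (4) and (D3) give
$$F_\lambda(\gamma)-F_\lambda(\hat g)\preceq n^{-1/2}+\delta\sqrt{m_1/n}.\tag{7}$$

To bound the left side from below, suppose $N'\ge1$ and choose $N'$ of the variables counted by $N_+$. For these, set $\tilde\theta_{(j)}=-sq_j$, where $q_j$ attains $\|S_{(j)}\|_*$ and $s=\ell^{-4}n^{-1/2}$. Set the other columns to zero. The linear term and the penalty together change by at most $-sN'/(\ell\sqrt n)$.

By Lemma 2(a) and (D2), adding $\tilde\theta$ changes the sign of $\gamma_k$ at no more than $C(n\|\tilde\theta\|+N'\ell)$ observations. Since $\|\tilde\theta\|\le s\sqrt{KN'}$, (D1) gives
$$R_n(\gamma+\tilde\theta)\le C\ell^{3/2}\|\tilde\theta\|\big(\|\tilde\theta\|+N'/n\big)\le C\ell^{-5/2}sN'/\sqrt n.$$
Hence the left side of (7) is at least $N'/(2n\ell^5)$, which also holds when $N'=0$. It follows that
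$$N'/n\preceq\delta^2+\delta\sqrt{N'/n}.$$
Thus $N'\preceq n\delta^2$ and $m_1\preceq n\delta^2$.

*Step 3: the remaining variables.* Let $\mathcal J$ be the set of selected noise variables outside $\mathcal N$, and let $m_2=|\mathcal J|$. We may assume $\lambda\ge n^{-1/2}$, since otherwise $\mathcal J$ is empty. Lemma 5(b) gives
$$\|(\hat A-A)^T\xi_{(j)}\|\ge c\sqrt n/\ell,\qquad j\in\mathcal J.$$
The rows of $\hat A-A$ vanish outside $I=\{i:\hat g_k(x_i)\gamma_k(x_i)\le0\text{ for some }k\}$. Put $q=|I|/n$. Square the last display, sum over $\mathcal J$, and bound the operator norm of $\Xi_{I,\mathcal J}$ by (D1). This yields
$$m_2\le C\ell^3q(nq+m_2).\tag{8}$$
Step 1 and (D1) give $\|\hat g-\gamma\|_n^2\preceq\delta$. Consequently, by (D2),
$$q\le\sum_kP_n(|\gamma_k|\le\delta^{1/3})+\delta^{-2/3}\|\hat g-\gamma\|_n^2\preceq\delta^{1/3}.$$
The term containing $m_2$ on the right of (8) can therefore be absorbed. With $\varphi=(m+1)/n$, we obtain
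$$\varphi\preceq\delta^2+q^2\preceq\delta^{2/3}.$$

Now $\vartheta_m\to0$, so Lemma 4(b) applies to $\hat g$ itself. Since $R_n(\hat g)\le\langle S,\gamma-\hat g\rangle\preceq\delta^2+\delta\sqrt\varphi$, it gives
$$D^2\preceq\delta^2+\delta\sqrt\varphi+\varphi^2.$$
By Lemma 2(a), (D2) and (6), $q\preceq\delta+D+\varphi$. Thus $\varphi\preceq\delta^2+\delta\sqrt\varphi+\varphi^2$. As $\varphi\preceq n^{-\varepsilon/3}$, the last term can be absorbed, and $\varphi\preceq\delta^2$. ∎

Put $h_k=\cos\{4\pi(k-1)/K\}$. Since $K\ge4$, we have $\sum_kh_k=0$ and $\sum_kh_ku_k=0$. Adding a multiple of $h\gamma$ therefore preserves feasibility.

**Lemma 8 (Relabeling).** *Fix nonrandom $\lambda$, $\tau\in(0,1]$ and $\rho\in[n^{-1/4},1]$. Let $H$ be the event that some global minimizer satisfies*
$$\|\hat g-\gamma\|_n\le\rho\tau,\qquad F_\lambda(\hat g+\tau h\gamma)-F_\lambda(\hat g)\le\rho\tau/\sqrt n.\tag{9}$$
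*Then $P(H)\le C\sqrt\rho$.*

*Proof.* Put $b=8\rho/\sqrt n$ and $Q=\lceil\rho^{-1/2}\rceil$. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of the data. For $l=1,\dots,Q$, form sample $l$ by replacing $y_i$ with 1 whenever $U_i\le lb$. Let $F^l$ be its objective and $H_l$ its version of $H$.

Each conditional class probability is at least $K^{-1}e^{-2\mu\|z\|}$. One modified observation therefore has $\chi^2$ divergence at most $C(Qb)^2$ from the original law. The total variation distance between the laws of the full samples is at most $CQ\rho$, so
$$P(H_l)\ge P(H)-CQ\rho.\tag{10}$$

Relabeling observation $i$ changes its loss by $\psi_i(g)=g_{y_i}(x_i)_+-g_1(x_i)_+$. We have $\psi_i(\gamma)-\psi_i(\gamma+\tau h\gamma)=\tau X_i$, where
$$X_i=\gamma_1(x_i)_+-h_{y_i}\gamma_{y_i}(x_i)_+.$$
By symmetry and $\sum_kh_k=0$, we have $EX_i=E(\gamma_1)_+\ge1$. Let $B$ be the event that
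$$\frac1n\sum_{i:(l-1)b<U_i\le lb}X_i\ge b/2\quad\text{for all }l\le Q.$$
Chebyshev's inequality gives $P(B^c)\le CQ/(nb)\le CQ\rho$.

On $H_l$, choose a minimizer $\hat g^l$ satisfying (9) as a measurable function of sample $l$. This is possible because the conditions are semialgebraic. Put
$$Z_l=\frac1n\sum_{i:U_i\le Qb}\ \sum_k|\hat g^l_k(x_i)-\gamma_k(x_i)|.$$
Bayes' formula gives $P(U_i\le Qb\mid\text{sample }l)\le2KQb\,e^{2\mu\|z_i\|}$. By Cauchy–Schwarz and (9), $E[Z_l;H_l]\le CQb\rho\tau$. Hence
$$P(H_l,\ Z_l>b\tau/8)\le CQ\rho.$$

We claim that the events $B\cap H_l\cap\{Z_l\le b\tau/8\}$ are disjoint. Suppose they occur for $l'<l$, and let $\Delta=F^l-F^{l'}$. The optimality of both minimizers gives
$$\Delta(\hat g^l)-\Delta(\hat g^{l'}+\tau h\gamma)\le F^{l'}(\hat g^{l'}+\tau h\gamma)-F^{l'}(\hat g^{l'})\le\rho\tau/\sqrt n.$$
But the left side is at least
$$\Delta(\gamma)-\Delta(\gamma+\tau h\gamma)-Z_l-Z_{l'}\ge b\tau/4=2\rho\tau/\sqrt n.$$
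This contradiction proves the claim. Summing the probabilities and using (10) gives $P(H)\le1/Q+CQ\rho\le C\sqrt\rho$. ∎

*Completion of the proof.* Work on the events of Lemma 7, and suppose $\hat g$ violates (3). Apply that lemma with $\delta^2=\max\{\mathcal E(\hat g),n^{-1/2}\}$. It gives $\|\hat g-\gamma\|=o(1)$ and
$$m\preceq\sqrt n+n\mathcal E(\hat g).$$
If $m\ge n^{2/3-\varepsilon/4}$, then $\sqrt n\le n^{-1/24}m$, and the violation gives $n\mathcal E(\hat g)\le2n^{-\varepsilon/4}m$. This contradicts the last display.

Otherwise, fix a finite grid of $[1/2,\,2/3-\varepsilon/4]$ that contains both endpoints and has mesh at most $\varepsilon/4$. Let $\alpha$ be its smallest point with $m\le n^\alpha$. The violation implies $\mathcal E(\hat g)\le2n^{1-2\alpha-\varepsilon/2}$. Put
$$r=n^{(\alpha-1)/2},\qquad \tau=n^{1/2-\alpha-\varepsilon/8}.$$
Then
$$\mathcal E(\hat g)^{1/2}\le2n^{-\varepsilon/8}\tau,\qquad r\le n^{-\varepsilon/4}\tau,\qquad \tau r^2=n^{-1/2-\varepsilon/8}.$$

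Write $\hat g=t\gamma+e$, with $t\gamma$ the nearest point of $\mathcal M$. From $L_n(\hat g)\le L_n(\gamma)$ and (D3),
$$R_n(\hat g)\preceq n^{-1/2}+r\|e\|\le r^2+r\|e\|.$$
Lemma 4(b) gives $\|e\|\preceq r$. By (6) and (D1), $\|\hat g-\gamma\|_n\preceq n^{-\varepsilon/8}\tau$.

The points $\hat g$ and $\hat g\pm\tau h\gamma$ have the same penalty, because their noise blocks agree and their relevant columns are in the flat part. Since $F_\lambda(\hat g-\tau h\gamma)\ge F_\lambda(\hat g)$,
$$\begin{aligned}F_\lambda(\hat g+\tau h\gamma)-F_\lambda(\hat g)&\le L_n(\hat g+\tau h\gamma)+L_n(\hat g-\tau h\gamma)-2L_n(\hat g)\\&\le\frac\tau n\sum_k\sum_{i\in I_k}|\gamma_k(x_i)|,\end{aligned}$$
where $I_k=\{i:|\hat g_k(x_i)|<\tau|\gamma_k(x_i)|\}$.

Because $t\to\mathbf 1$ and $\tau\to0$, we have $|\gamma_k|\le4|e_k|$ on $I_k$. Also $I_k$ is the set where the two functions $\gamma_k+e_k/(t_k\pm\tau)$ have opposite signs. Their distance is at most $C\tau\|e\|$, so Lemma 2(a) and (D2) give
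$$(|I_k|+m)/n\preceq\tau r+r^2\preceq\tau r.$$
By (D1),
$$F_\lambda(\hat g+\tau h\gamma)-F_\lambda(\hat g)\preceq\tau^2r^2=n^{-\varepsilon/8}\tau/\sqrt n.$$

Thus (9) holds with $\rho=n^{-\varepsilon/9}$. By Lemma 8, the probability that this occurs for some $\lambda\in\Lambda_n$ and some grid point $\alpha$ is at most $C|\Lambda_n|n^{-\varepsilon/18}\to0$. ∎

### Proof of Theorem 2

Put $r=\sqrt{p/n}$ and $G_k=\sqrt n\langle S_k,\gamma_k\rangle=O_p(1)$. Let $S^\xi$ be the noise block of $S$. Its conditional Gaussian law gives $S^\xi(S^\xi)^T/r^2\to\Sigma$ in probability. We may therefore work on $\Omega_n$ and also assume
$$\|S\|\le Cr,\qquad \Big\|\sum_kb_kS^\xi_k\Big\|\ge cr\|b\|\quad\text{for all }b\in\mathbb R^K.\tag{11}$$

*Step 1: reduction to the hinge risk.* Suppose $g$ is feasible and $L_n(g)\le\min L_n+Cr^2$. Put $D=\operatorname{dist}(g,\mathcal M)$. Comparison with the nearest point of $\mathcal M$ gives $R_n(g)\le CrD+Cr^2$, so $D\le Cr$ by Lemma 4(b).

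In particular, an exact minimizer of $L_n$ has $\sum_j\|g_{(j)}\|_\infty\le C(1+r\sqrt p)\le Cr^2\sqrt n$. By Lemma 5(a), every local minimizer of (2) satisfies
$$L_n(\hat g)\le\min L_n+Cr^2\sqrt n\lambda_n.$$
Consequently $\hat g=\hat t\gamma+\hat e$ with $\hat t\in T$ and $\|\hat e\|\le C_1r$. Put $\tau=\|\hat t-\mathbf 1\|$.

*Step 2: approximate symmetry.* For a large constant $C_2\ge C_1$, define on $T$
$$V(t)=\min\Big\{L_n(t\gamma+e)-L_n(t\gamma):\ \sum_ke_k=0,\ \|e\|\le C_2r\Big\}.$$
This function is convex, since $L_n(t\gamma)$ is linear on $T$. By rotational symmetry, the law of $V(t)$ is unchanged by a cyclic shift of $t$.

For fixed $(z_i,y_i)_{i\le n}$, the value $V(t)$ is $Cr/\sqrt n$-Lipschitz in $\Xi$ for the Frobenius norm. Gaussian concentration therefore applies to $\Xi$.

Next fix $\Xi$ with operator norm at most $3\sqrt n$, and condition on $\max_i\|z_i\|\le\ell$. These restrictions fail with probability at most $e^{-c\ell^2}$, and the pairs $(z_i,y_i)$ remain independent. Let $e$, with noise block $\theta$, attain $V(t)$. Changing a set of pairs increases $V(t)$ by at most the sum over that set of
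$$b_i=\frac Cn\Big(r\ell+\sum_k|\theta_k^T\xi_i|\Big),\qquad\text{where}\quad\sum_ib_i^2\le Cr^2\ell^2/n.$$
Talagrand's inequality therefore applies to the pairs.

Replace first the pairs and then $\Xi$ by independent copies. The two inequalities show that independent copies of $V(t)$ differ by at most $Cr\ell^2/\sqrt n$, except with probability $Ce^{-c\ell^2}$. The same is then true of the distance from $V(t)$ to its median.

On $\Omega_n$, the function $V$ is $C\ell$-Lipschitz in $t$. Take a union bound over a shift-invariant $1/n$-net of $T$. With probability tending to 1, every cyclic shift changes $V$ by at most $\zeta=Cr\ell^2/\sqrt n$, uniformly on $T$. The cyclic shifts of $\hat t$ average to $\mathbf 1$, so convexity gives $V(\mathbf 1)\le V(\hat t)+\zeta$.

Let $g^\circ=\gamma+e^\circ$ attain $V(\mathbf 1)$. By (4) and Step 1, both $g^\circ$ and $\hat g$ minimize $L_n$ to within
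$$\Delta=\|G\|\tau/\sqrt n+\zeta+Cr^2\sqrt n\lambda_n.\tag{12}$$

*Step 3: the noise block of $g^\circ$.* For a standard normal $N$, the function $E(b+sN)_+$ is smooth for $s>0$ and has a positive derivative in $s$. Apply this conditionally on $y$. The $k$th term of $ER_n(\gamma+e)$ is a smooth function of the intercept, the two relevant slopes and $\|\theta_k\|^2$. It is nonnegative and vanishes at $e=0$. Thus, uniformly in $p$,
$$ER_n(\gamma+e)=Q_0(e)+\tfrac\kappa2\|\theta\|^2+O(\|e\|^3).$$
Here $\kappa>0$ is constant, and $Q_0\ge0$ is a quadratic form in the intercepts and relevant slopes only.

We next show that
$$\sup_{\|e\|\le C_2r}|R_n(\gamma+e)-ER_n(\gamma+e)|\preceq r^{5/2}.\tag{13}$$
With $g=\gamma+e$, the $k$th term of $R_n(g)$ equals $\int_0^\infty P_nB_s\,ds$, where
$$B_s=\{y\ne k,\ g_k\gamma_k<0,\ |g_k|>s\}.$$
Lemma 2(a) gives $PB_s\le Cr$. By (D2), the range $s\le r\ell$ contributes $\preceq r^{5/2}$ to the difference in (13).

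For $s>r\ell$, use $B_s\subset\{|e_k|>s\}$. The population integral over this range is at most $Ce^{-c\ell^2}$. By (D2), the number of observations with $|e_k|>r\ell$ is $\preceq p$. By (D1), the empirical integral is $\preceq r^3$. This proves (13), whose bound is $o(r^2)$ because $p\le n^{1-\varepsilon}$.

Put $\theta^*_k=-\kappa^{-1}(S_k^\xi-K^{-1}\sum_lS_l^\xi)$, and take $C_2$ large enough that $\|\theta^*\|\le C_2r$. By (4), (13) and (D3), the objective defining $V(\mathbf 1)$ is uniformly
$$Q_0(e)+\tfrac\kappa2\|\theta-\theta^*\|^2-\tfrac\kappa2\|\theta^*\|^2+o(r^2).$$
Comparison with $e=\theta^*$ gives $\|\theta^\circ-\theta^*\|=o(r)$. As $\sum_k(\hat t_k-1)=0$, (11) yields
$$\Big\|\sum_k(\hat t_k-1)\theta_k^\circ\Big\|\ge cr\tau.\tag{14}$$

*Step 4: curvature along $T$.* Decompose $\hat g_k=b_kg_k^\circ+e'_k$ orthogonally, and put $\nu=\|e'\|$. Then $b_k=\hat t_k+O(r)$. Let $g'=(1-s)g^\circ+s\hat g$, with $s>0$ a small constant, so that Lemma 4(a) applies to each pair $g_k^\circ,g_k'$. By that lemma, convexity and (12),
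$$c\nu^2-Cr^4\ell^2\le L_n(g^\circ)+L_n(g')-2L_n\{(g^\circ+g')/2\}\le2\Delta.$$
The noise blocks of both $\hat g$ and $g^\circ$ sum to zero over $k$. Hence $\|\sum_k(b_k-1)\theta_k^\circ\|\le\sqrt K\nu$, and (14) gives $r\tau\le C(\nu+r^2)$. Substituting (12) and solving for $\tau$,
$$\tau^2\le C\Big(\|G\|^2\frac n{p^2}+\frac{\ell^2}{\sqrt p}+\sqrt n\lambda_n+\frac{p\ell^2}n\Big).$$
Now $2\ell^2/\sqrt p\le n/p^2+p\ell^4/n$, and $\mathcal E(\hat g)\le C(\tau^2+r^2)$ by (5). This proves the risk bound.

Under the additional assumptions, $\tau=o_p(1)$ and $\nu=o_p(r)$. Hence $\|\hat\theta-\theta^*\|=o_p(r)$. For fixed $u>0$, at most $o_p(p)$ unselected variables can then have $\|\theta^*_{(j)}\|>u/\sqrt n$. By the conditional Gaussian law of the scores, the fraction of variables with $\|\theta^*_{(j)}\|\le u/\sqrt n$ is at most $Cu+o_p(1)$. Letting $u\downarrow0$ gives $m/p\to1$. ∎

### Proof of Theorem 3

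All estimates below are uniform over the minimizers in the statement. A Gaussian tail bound and a union bound over supports give
$$s_n:=\sup_{\|e\|\le1,\ m(e)\le M_n}\langle S,e\rangle=O_p\Big(\sqrt{M_n\log(ed/M_n)/n}\Big)=o_p(n^{-1/4}).$$
Write $\hat g=\hat t\gamma+e$, with $\hat t\gamma$ the nearest point of $\mathcal M$ and $D=\|e\|$. Define $G$ as in the proof of Theorem 2. By Lemma 5(a) and (4), for all $t\in T$,
$$n^{-1/2}G^T(\hat t-t)+R_n(\hat g)\le s_nD+C(\omega_1+\omega_2).\tag{15}$$
Taking $t=\hat t$ and using Lemma 4(b) gives $D=o_p(1)$.

Suppose first that $\omega_j>0$ for some $j\in\{1,2\}$. Then $\eta_j<a\bar\lambda_n$, so $\hat t_ku_{kj}=o_p(1)$ for every $k$. At most two classes have $u_{kj}=0$. Thus all but two coordinates of $\hat t$ are $o_p(1)$.

Suppose instead that $\omega_1=\omega_2=0$. Then Lemma 4(b) gives $D\le C(s_n+\vartheta_{M_n})=o_p(n^{-1/4})$. By (15),
$$G^T\hat t\le\min_{t\in T}G^Tt+o_p(1).$$
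Let $b$ be the difference of two distinct vertices of $T$. Then $G^Tb$ is asymptotically normal with variance $E(\sum_kb_kA_k\gamma_k)^2$. This variance is positive. Otherwise, conditioning on each label in turn would show that the functions $b_k(\gamma_k)_+$ all coincide, which forces $b=0$.

The gap between the two smallest vertex values of $G^Tt$ is therefore bounded away from zero in probability. Writing $\hat t$ as a convex combination of vertices shows that it is within $o_p(1)$ of one vertex. Since $T$ has three equality constraints, a vertex has at most three nonzero coordinates.

In both cases, $\|\hat g_k\|=o_p(1)$ for at least $K-3$ classes. A predicted class must have $\hat g_k(x)\ge1$, because the $\hat g_k$ sum to $K$. These classes are thus predicted with probability $o_p(1)$, and the misclassification rate is at least $1-3/K-o_p(1)$. Since $K\ge4$, at least one class is lost in this way. Integrating the regret over its Bayes sector gives $\mathcal E(\hat g)\ge c$ with probability tending to 1. ∎
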